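# Which Arm Sets Are Hard for Disposable Linear Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the disposable linear bandit, each of $K$ arms in $\mathbb R^d$ can be selected at most once during $T$ periods. We ask how the achievable regret depends on the arm set, and we answer for every arm set. Suppose that a planner who knows the true parameter selects the arms, and that an auditor then computes her regret from a least-squares fit to the observed rewards. We show that for $T\le K/2$, the minimax regret of a learner equals the worst case of this *apparent regret*, capped at $T$, up to factors polylogarithmic in $K$. A policy that solves only convex programs attains this rate. For symmetric arm sets with $T=K/2$, the rate is an explicit sum over similarity scores. We also give a two-dimensional arm set on which our policy has regret $O(T^{1/3})$, while LinUCB and its generalization to disposable arms have regret $\Omega(\sqrt{T/\log T})$.

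## Introduction

Take a catalog of items with known features $a_1,\dots,a_K\in\mathbb R^d$, and a new user whose mean reward from item $i$ is $\langle a_i,\theta\rangle$ for an unknown $\theta$. We must recommend $T$ distinct items, one at a time. This is the *disposable linear bandit* of Korkut and Li (2021). They proved a regret bound of $\tilde O(\sqrt{\bar\gamma}\,d\sqrt T)$, where $\bar\gamma\le1$ depends on the mean rewards, for an optimistic planning policy called UCBG. Their implementation rests on the intuition that an item is worth learning about only if similar items remain.

That intuition raises a question about the catalog itself: *which catalogs are hard?* With unlimited copies of each item, there is little to ask. For $2\le d\le T$, every finite catalog spanning $\mathbb R^d$ has minimax regret $\sqrt{dT}$ up to logarithmic factors (Example 1 below). Under disposability, the number of similar items limits both what can be learned about an item and what that knowledge is worth. Catalogs of the same size and dimension can then have polynomially different regret.

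**This Paper:** We determine the minimax regret $R^*$ of each arm set in terms of a quantity $\Gamma$ whose definition involves no sequential decisions. Our contributions are:

1. We prove that $R^*+1=\Omega(\min\{\Gamma,T\}/\log^3K)$ whenever $T\le K/2$. The bound holds for all adaptive policies and assumes nothing about the geometry of the arms. For larger $T$ it holds up to an additive $d$.
2. We give a policy with regret $O(\Gamma+d\log^2K)$. A variant based on convex programs has regret $O((R^*+1)\log^3K+d\log^2K)$.
3. We evaluate $\Gamma$ on examples. One turns the similarity intuition into a formula. Another shows that UCBG can miss the minimax regret of an arm set by a polynomial factor.

**Previous Work:** Besides Korkut and Li (2021), single-use arms were studied by Xu et al. (2022), who bound Bayesian regret through the dimension and an entropy, and by Gaucher (2020), who gives minimax rates in a nonparametric model. Slivkins (2013) considers per-arm budgets without linear structure. None of these identifies the regret of a given linear arm set.

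The closest work is Wagenmaker, Katz-Samuels, and Jamieson (2021). They use experimental design to obtain Gaussian-width upper bounds for reusable arms, and our policy follows their general scheme. Maiti, Xu, and Jamieson (2026) show that a Gaussian width governs *non-adaptive* best-arm identification. The idea that regret is the cost of certifying optimality goes back to the asymptotic theory of Graves and Lai (1997). Lattimore and Szepesvári (2017) used it to show that optimism neglects informative suboptimal arms, and our last example adapts their construction. The decision-estimation coefficient (Foster et al. 2021; Chen et al. 2024) gives general finite-time bounds, but its upper and lower bounds differ by an estimation or covering term that can be polynomial in $d$.

## Model: Disposable Linear Bandits

Let $A\in\mathbb R^{K\times d}$ have rows $a_1,\dots,a_K$, not necessarily distinct, and rank $d$. Let $1\le T<K$. A policy, possibly randomized, selects $T$ distinct indices in sequence. We assume:

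1. Gaussian noise: selecting $i$ yields $\langle a_i,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise.
2. Bounded means: $\theta\in\Theta=\{\theta:\|A\theta\|_\infty\le1\}$.

The second assumption is a coordinate-free replacement for the norm bounds of Korkut and Li. We do not require the means to be non-negative.

A *plan* is a point of $\mathcal X=\{x\in[0,1]^K:\sum_ix_i=T\}$. We identify sets of arms with their indicator vectors. Let $f(\mu)=\max_{x\in\mathcal X}\langle x,\mu\rangle$ be the sum of the $T$ largest entries of $\mu$, and put

$$\Delta_\theta(x)=f(A\theta)-\langle x,A\theta\rangle,\qquad V(x)=\sum_ix_ia_ia_i^\top .$$

For a given policy, let $z(\theta)\in\mathcal X$ list the probabilities with which the arms are selected under $\theta$. The policy's regret is $\Delta_\theta(z(\theta))$, and the minimax regret of $(A,T)$ is

$$R^*=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\ \Delta_\theta(z(\theta)).$$

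**Apparent Regret:** If a fixed set $x$ is selected, the least-squares estimate of $\theta$ is $\theta+\xi$ with $\xi\sim\mathcal N(0,V(x)^{-1})$. An auditor who trusts this estimate reports regret $\Delta_{\theta+\xi}(x)$. For any plan $x$ and noise level $\beta>0$, define

$$J_\theta(x,\beta)=\mathbb E\,\Delta_{\theta+\beta\xi}(x),\qquad \Gamma=\sup_{\theta\in\Theta}\ \inf_{x\in\mathcal X}\ J_\theta(x,1),$$

with $J=\infty$ if $V(x)$ is singular. The plan in the definition of $\Gamma$ is chosen with knowledge of $\theta$.

We record three facts. First, for every $\mu\in\mathbb R^K$ and $h\in\mathbb R$,

$$f(\mu)\le Th+\sum_i(\mu_i-h)^+. \tag{1}$$

Second, by Jensen's inequality, $\mathbb Ef(A(\theta+\xi))$ is nondecreasing in the covariance of a centered Gaussian $\xi$. In particular, $J_\theta(x,\beta)\ge\Delta_\theta(x)$. Third, $J_{\kappa\theta}(x,\kappa\beta)=\kappa J_\theta(x,\beta)$ for $\kappa>0$, so

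$$\inf_xJ_\theta(x,\beta)\le\beta\Gamma\qquad(\theta\in\Theta,\ \beta\ge1). \tag{2}$$

**Notation:**

- $C$ is a universal constant that may change between uses, and $\|v\|_M^2=v^\top Mv$.
- $g$ is a standard normal variable, with density $\varphi$ and distribution function $\Phi$.
- $D_\theta(u)=f(A(\theta+u))+f(A(\theta-u))-2f(A\theta)$. Equivalently,
$$D_\theta(u)=\max_{z,z'\in\mathcal X}\{\langle z-z',Au\rangle-\Delta_\theta(z)-\Delta_\theta(z')\}. \tag{3}$$
- By Kiefer and Wolfowitz (1960), there is $\lambda\ge0$ with $\sum_i\lambda_i=d$ and $\|a_i\|_{V(\lambda)^{-1}}\le1$ for all $i$, with equality where $\lambda_i>0$. We fix such a $\lambda$. Since $\lambda_ia_ia_i^\top\preceq V(\lambda)$, each $\lambda_i\le1$.

## Lower Regret Bound

**Theorem 1.** *For every $A$ and $T$,*
$$\min\{\Gamma,T\}\le C(R^*+1)\log^3K+d.$$
*If $T\le K/2$, the term $d$ can be omitted.*

The difficulty is that a policy can use early rewards to decide which arms to study. We construct a Gaussian prior under which no low-regret policy can tell which arms lie above a certain threshold. Such mistakes need not be costly, because the true cutoff for the best $T$ arms moves with $\theta$. We will show that if it moved enough to matter, a two-point argument would already force large regret.

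Throughout this section, put
$$R=R^*+1,\qquad L=\sqrt{8\log K}>2,\qquad \delta=10^{-6}L^{-4},$$
and fix a policy whose regret is at most $R$ on $\Theta$. Also fix $\theta_0$ with $\|A\theta_0\|_\infty\le1/2$. Write $\mu=A\theta_0$, $\Delta=\Delta_{\theta_0}$ and $M=V(z(\theta_0)+\lambda)$, and let $z^*$ be an optimal set for $\theta_0$. The theorem will follow from the next statement.

**Proposition 1.** *There are $x\in\mathcal X$, $c\in\mathbb R^d$ and $h\in\mathbb R$ such that, with $\Sigma=\delta^2(V(x)+M)^{-1}$,*
$$\Psi:=Th+\sum_i\mathbb E\big(\mu_i-h+\|a_i-c\|_\Sigma\,g\big)^+-\langle x,\mu\rangle\le CL^2R.$$

**Two-Point Bounds:** Let $P_\theta$ be the law of a policy's history. The chain rule gives $\mathrm{KL}(P_\theta\|P_{\theta+u})=\frac12\|u\|^2_{V(z(\theta))}$. By Pinsker's inequality,

$$\mathrm{TV}(P_\theta,P_{\theta+u})\le\tfrac12\|u\|_{V(z(\theta))}\qquad(\theta,u\in\mathbb R^d). \tag{4}$$

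**Lemma 1.** *For any policy, if $\|u\|_{V(z(\theta))}\le1/2$, then the regret at one of $\theta\pm u$ is at least $D_\theta(u)/4$.*

*Proof.* This is Le Cam's argument. Every set $S$ of size $T$ has $\Delta_{\theta+u}(S)+\Delta_{\theta-u}(S)\ge D_\theta(u)$. By (4), $\mathrm{TV}(P_{\theta+u},P_{\theta-u})\le1/2$. Hence the two regrets sum to at least $D_\theta(u)/2$. ∎

**Lemma 2.** *There are a point $c$ in the convex hull of the arms and weights $\omega_i\ge0$ such that*

$$\Big\|\sum_iy_i(a_i-c)\Big\|_{M^{-1}}\le20\Big(R+\sum_iy_i\omega_i\Big)\quad\text{for all }y\in[0,1]^K, \tag{5}$$

$$\sum_i|p_i-z_i^*|\,\omega_i\le2R+3\Delta(p)\quad\text{for all }p\in\mathcal X. \tag{6}$$

*Proof.* If $\|u\|_M\le1/2$, then $\|Au\|_\infty\le1/2$ and $\theta_0\pm u\in\Theta$. Lemma 1 gives $D_{\theta_0}(u)\le4R$. Taking $z'=z^*$ in (3) and maximizing over $u$ yields

$$\|A^\top(z-z^*)\|_{M^{-1}}\le8R+2\Delta(z)\qquad(z\in\mathcal X). \tag{7}$$

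Let $\tau$ be the $T$th largest entry of $\mu$. Then $\Delta(z)=\sum_i|z_i-z_i^*||\mu_i-\tau|$ for every plan $z$. Among plans with $\Delta\le R$, let $q$ be one farthest from $z^*$ in $\ell_1$ distance. Write $q-z^*=n(\nu^+-\nu^-)$, where $n>0$ and $\nu^+,\nu^-$ are probability vectors supported outside and inside $z^*$, respectively. Set
$$c=A^\top\nu^-,\qquad c'=A^\top\nu^+,\qquad\omega_i=|\mu_i-\tau|+R/n.$$

For any plan $p$, the plan $z^*+\frac R{R+\Delta(p)}(p-z^*)$ has regret at most $R$. Thus $\|p-z^*\|_1\le2n(R+\Delta(p))/R$, which proves (6).

For (5), suppose first that $y$ is supported outside $z^*$ and $\|y\|_1\le n$. Then $z^*+y-\|y\|_1\nu^-$ is a plan with regret at most $R+\sum_iy_i|\mu_i-\tau|$. Apply (7) to this plan. If $\|y\|_1>n$, apply the same argument to $ny/\|y\|_1$ and rescale. In both cases,
$$\Big\|\sum_iy_i(a_i-c)\Big\|_{M^{-1}}\le10R\max\{1,\|y\|_1/n\}+2\sum_iy_i|\mu_i-\tau|\le10\Big(R+\sum_iy_i\omega_i\Big).$$

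If $y$ is supported inside $z^*$, the plan $z^*-y+\|y\|_1\nu^+$ gives the same bound with $c'$ in place of $c$. By (7) applied to $q$, $\|c-c'\|_{M^{-1}}\le10R/n$. Replacing $c'$ by $c$ therefore costs at most $10\sum_iy_i\omega_i$. Splitting a general $y$ into these two parts proves (5). ∎

**Proof of Proposition 1.**

*Step 1: the prior.* Take $c$ from Lemma 2, and choose $(x,h)$ to minimize $\Psi$. A minimizer exists because $\mathcal X$ is compact and $\Psi\to\infty$ uniformly as $|h|\to\infty$. Put
$$b_i=a_i-c,\qquad m_i=\mu_i-h,\qquad s_i=\|b_i\|_\Sigma\le2\delta.$$
For $b_i\ne0$, also put
$$t_i=m_i/s_i,\qquad p_i=\Phi(t_i),\qquad w_i=s_i\varphi(t_i),\qquad u_i=\Sigma b_i/s_i.$$
For $b_i=0$, put $w_i=0$ and $u_i=0$, and let $p_i$ be a subgradient of $m\mapsto m^+$ at $m_i$. By optimality of $h$, these subgradients can be chosen so that $p\in\mathcal X$.

Let $W=\sum_iw_i$. Since $\mathbb E(m_i+s_ig)^+=p_im_i+w_i$, we have $\Psi=\Delta(x)-\Delta(p)+W$. Also $\Psi\ge\Delta(x)$, by (1) and Jensen's inequality. Hence

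$$\Delta(p)\le W. \tag{8}$$

Now move $x$ toward a plan $z$. The derivative of $s_i$ is $-\frac{s_i}{2\delta^2}u_i^\top(V(z)-V(x))u_i$, and the derivative of $\mathbb E(m_i+s_ig)^+$ with respect to $s_i$ is $\varphi(t_i)$. Moreover, $u_i^\top V(x)u_i\le\delta^2u_i^\top\Sigma^{-1}u_i\le\delta^2$. Optimality of $x$ therefore gives

$$2\Delta(x)+\delta^{-2}\sum_iw_i\|u_i\|^2_{V(z)}\le W+2\Delta(z)\qquad(z\in\mathcal X). \tag{9}$$

Taking $z=z^*$ shows that $\Psi\le3W/2$. It remains to prove $W\le CL^2R$, and we may assume $W\ge4$.

Call arm $i$ *active* if $s_i\ge1/K$ and $|t_i|\le L$. Every inactive arm has $w_i\le1/K$, so the inactive arms have total weight at most $1$.

Draw $\xi\sim\mathcal N(0,\Sigma)$, run the policy at $\theta=\theta_0+\xi$, and let $S$ be the selected set. Put $X_i=m_i+\langle b_i,\xi\rangle$. For $b_i\ne0$ this equals $s_i(t_i+g_i)$, with $g_i$ standard normal. Say that the policy *errs* on $i$ if $X_i>0$ and $i\notin S$, or if $X_i<0$ and $i\in S$. Define
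$$\Lambda_i=\mathbb E\big[X_i^+-\mathbf 1\{i\in S\}X_i\big]=\mathbb E\big[|X_i|\,\mathbf 1\{\text{the policy errs on }i\}\big],\qquad\Lambda=\sum_i\Lambda_i.$$
We bound $\Lambda$ from both sides.

*Step 2: the policy errs often.* We claim that

$$\Lambda\ge\frac W{72L^2}. \tag{10}$$

We may assume $\Lambda\le W/L^2$. Let $\bar z=\mathbb Ez(\theta)$. We first bound $\Delta(\bar z)=\Delta(p)+\sum_i(p_i-\bar z_i)m_i$. If $b_i=0$, the $i$th summand equals $\Lambda_i$. Otherwise, for any $r>0$, it is at most
$$|m_i|\,\mathbb P(\text{the policy errs on }i)\le|m_i|\big(\mathbb P(|X_i|\le r)+\Lambda_i/r\big).$$

- If $|t_i|\le L$, take $r=s_i/L$. Then $\mathbb P(|X_i|\le r)\le2e\varphi(t_i)/L$, and the bound is at most $2ew_i+L^2\Lambda_i$.
- If $|t_i|>L$, take $r=|m_i|/2$. The bound is at most $2s_i\varphi(L/2)+2\Lambda_i\le1/K+2\Lambda_i$.

With (8), this gives $\Delta(\bar z)\le(2+2e)W+1\le8W$.

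Put $I_i=\|u_i\|^2_{V(\bar z)}$. By (9), $\sum_iw_iI_i\le17\delta^2W$. The arms with $I_i>1/(16L^2)$ therefore have weight at most $W/4$. So the active arms with $I_i\le1/(16L^2)$ have weight at least $W/2$.

Fix one such arm. Since $\xi-g_iu_i$ is independent of $g_i$, the law of $\theta$ given $g_i=r$ is the law of $\theta+(r-g_i)u_i$. By (4) and Cauchy–Schwarz, for $|r|\le L+1$,
$$\big|\mathbb P(i\in S\mid g_i=r)-\bar z_i\big|\le\tfrac12\mathbb E\big[|r-g_i|\,\|u_i\|_{V(z(\theta))}\big]\le\tfrac12\sqrt{(1+r^2)I_i}\le\tfrac14 .$$
If $\bar z_i\le1/2$, the arm is omitted with conditional probability at least $1/4$ for all such $r$. Otherwise it is selected with conditional probability at least $1/4$. Integrating on the appropriate side of $r=-t_i$ gives
$$\Lambda_i\ge\frac{s_i}4\int_0^{1/L}v\,\varphi(|t_i|+v)\,dv\ge\frac{w_i}{36L^2}.$$
Summing over these arms proves (10).

*Step 3: errors cause regret.* The vectors $X$ and $A\theta$ differ by a multiple of the all-ones vector. Hence

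$$\Lambda=\mathbb E\,\Delta_\theta(S)+\mathbb E\Big[\sum_iX_i^+-f(X)\Big]. \tag{11}$$

Each $\langle a_i,\xi\rangle$ has variance at most $\delta^2$. If $\theta\notin\Theta$, then $\|A\xi\|_\infty>1/2$ and $\Delta_\theta(S)\le4K\|A\xi\|_\infty$. The first term of (11) is thus at most $R+8K^2\delta\,\varphi(1/(2\delta))\le R+1$.

To bound the second term, we construct a plan that nearly selects the positive entries of $X$. Let $\eta=1/(20L)$ and $\sigma=\sqrt{1-\eta^2}$. Set $\zeta_i=\Phi((t_i+\sigma g_i)/\eta)$ for active arms and $\zeta_i=p_i$ for the others. For an active arm, let $\zeta_i'$ be the derivative in $g_i$. Gaussian integration gives
$$\mathbb E\zeta_i=p_i,\qquad0\le\zeta_i'\le1/\eta,\qquad\mathbb E\zeta_i'=\sigma\varphi(t_i),\qquad\mathbb E[\zeta_iX_i]=p_im_i+\sigma w_i.$$
Consequently,

$$\mathbb E\Big[\sum_iX_i^+-\langle\zeta,X\rangle\Big]\le\eta^2W+1. \tag{12}$$

The entries of $\zeta$ sum to $T$ only in expectation, so we repair it. Partition the active arms into at most $L^2$ dyadic classes $\mathcal C_k$, with $\epsilon_k\le s_i<2\epsilon_k$ on $\mathcal C_k$. Let $Z_k=\sum_{i\in\mathcal C_k}(\zeta_i-p_i)$. Within each class, change $\zeta$ by $|Z_k|$ in $\ell_1$ norm, keeping its entries in $[0,1]$, so that its sum becomes $\sum_{i\in\mathcal C_k}p_i$. The result is a plan. On $\mathcal C_k$ we have $|X_i|\le4L\epsilon_k+(|g_i|-L)^+$, and $K\,\mathbb E(|g|-L)^+\le1$. Therefore

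$$\mathbb E[\langle\zeta,X\rangle-f(X)]\le4L\sum_k\epsilon_k\,\mathbb E|Z_k|+1. \tag{13}$$

We now use the Gaussian $L^1$ Poincaré inequality (Pisier 1986): a smooth Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F\|_2$. As a function of $\Sigma^{-1/2}\xi$, the variable $Z_k$ satisfies
$$\epsilon_k\|\nabla Z_k\|_2=\frac1\eta\Big\|\sum_{i\in\mathcal C_k}\frac{\eta\zeta_i'\epsilon_k}{s_i}\,b_i\Big\|_\Sigma .$$
The coefficients lie in $[0,1]$ and $\Sigma\preceq\delta^2M^{-1}$. So (5) gives
$$\epsilon_k\,\mathbb E|Z_k|\le26\delta\Big(R/\eta+\sum_{i\in\mathcal C_k}\varphi(t_i)\omega_i\Big).$$

For active arms, the Mills ratio bound gives $\varphi(t_i)\le(1+|t_i|)\Phi(-|t_i|)\le2L|p_i-z_i^*|$. By (6) and (8), the right side of (13) is at most
$$104L\delta\big(20L^3R+2L(2R+3W)\big)+1\le R+\frac W{400L^2}+1.$$

Combining (10)–(13), we obtain $\frac W{72L^2}\le2R+3+\frac W{200L^2}$. Hence $W\le CL^2R$. ∎

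One more lemma lets us remove additive terms in $d$.

**Lemma 3.** *Let $T\le K/2$. Suppose that $\lambda_i\le y_i\le3$ for all $i$ and that $\sum_iy_i\le2T+d$. If $\xi\sim\mathcal N(0,V(y)^{-1})$, then $\mathbb Ef(A\xi)\ge\min\{d-1,T\}/60$.*

*Proof.* Change coordinates so that $V(y)=I$. All arms then have norm at most $1$. Remove a farthest pair of remaining arms $T$ times, and let $r_1\ge\dots\ge r_T$ be the distances within these pairs. Selecting the better arm of each pair shows that $\mathbb Ef(A\xi)\ge\sum_kr_k/\sqrt{2\pi}$.

Let $a$ belong to the last pair. Projecting orthogonally to $a$ gives $\sum_iy_i\|a_i-a\|_2^2\ge d-1$. The arms of pair $k$ are within $r_k\le2$ of $a$, and the unpaired arms are within $r_T$. Thus
$$\frac{d-1}2\le\sum_iy_i\|a_i-a\|_2\le6\sum_kr_k+(2T+d)r_T\le\Big(8+\frac dT\Big)\sum_kr_k.$$
It follows that $\sum_kr_k\ge\min\{d-1,T\}/20$. ∎

**Proof of Theorem 1.** For $\xi\sim\mathcal N(0,\Sigma)$, applying (1) with threshold $h+\langle c,\xi\rangle$ gives

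$$\mathbb Ef(A(\theta_0+\xi))-\langle x,\mu\rangle\le\Psi. \tag{14}$$

The first claim is trivial if $T<d$, so assume $T\ge d$. Given $\theta\in\Theta$, apply Proposition 1 with $\theta_0=\delta\theta/4$. By moving at most $d$ units of mass in $z^*$, we obtain a plan $x^\circ\ge\lambda$ with $\Delta(x^\circ)\le\delta d/2$. The plan $x'=(x+z(\theta_0)+x^\circ)/3$ satisfies

$$\delta^2V(x')^{-1}\preceq3\Sigma,\qquad\Delta(x')\le\Delta(x)+R+\delta d/6. \tag{15}$$

By (14) and (15), $J_{\theta_0}(x',\delta/4)\le\Psi+R+\delta d/6$. Dividing by $\delta/4$ gives $J_\theta(x',1)\le CL^6R+d$, which proves the first claim.

Now let $T\le K/2$, with $d$ arbitrary. Take $\theta_0=0$ in (14), and apply Lemma 3 with $y=x+z(0)+\lambda$. This gives

$$\min\{d,T\}\le CL^6R. \tag{16}$$

The second claim follows from (16) and the first claim. ∎

## Our Algorithm: Audited Planning

The policy repeatedly computes a plan of small apparent regret for its current estimate and carries out a growing fraction of that plan. It has $N=\lceil\log_4K\rceil$ stages, indexed downward.

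A stage may need an arm that has already been used. We handle this by Gaussian data splitting (see Rasines and Young 2023). Whenever a reward is observed, make $N$ copies of it and add an independent centered Gaussian vector with covariance $\mathrm{diag}(2,4,\dots,2^N)-\mathbf 1\mathbf 1^\top$. This matrix is positive semidefinite because $\sum_j2^{-j}\le1$. The resulting copies are independent and have the correct mean, and copy $j$ has variance $2^j$.

> **Algorithm 1: Audited Planning (AP)**
>
> Set $\hat\theta_{N+1}=0$, $\alpha_j=4^{-j}$ and $\beta_j=192\sqrt{2\cdot8^j}$. For $j=N,\dots,1$:
>
> 1. Find a plan $x_j$ that minimizes $J_{\hat\theta_{j+1}}(\cdot,2\beta_j)$ to within an additive $1$.
> 2. Put each $i\in[K]$ into $S_j$ independently with probability
> $$q_{ji}=\min\big\{1,\ x_{ji}\big(\alpha_j+32\log K\,\|a_i\|^2_{V(x_j)^{-1}}\big)\big\}.$$
> 3. If $V(S_j)\succeq\frac{\alpha_j}2V(x_j)$ fails, replace $S_j$ by $[K]$.
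> 4. Select the unused arms of $S_j$, stopping if the horizon ends.
> 5. Let $\hat\theta_j$ be the least-squares estimate from copy $j$ of the rewards of $S_j$.
>
> Fill the remaining periods with the best unused arms under $\hat\theta_1$.

The second term in $q_{ji}$ is leverage-score sampling (Spielman and Srivastava 2011).

## Our Guarantee

**Theorem 2.** *For every $A$, $T$ and $\theta\in\Theta$, the regret of AP is at most $C(\Gamma+d\log^2K)$.*

When $T\le K/2$, taking $\theta=0$ and applying Lemma 3 with $y=x+\lambda$ shows that $\Gamma\ge\min\{d-1,T\}/60$. Since regret never exceeds $2T$, the two theorems give our characterization.

**Corollary 1.** *For every arm set and every $T\le K/2$,*
$$\frac{\min\{\Gamma,T\}}{C\log^3K}-1\ \le\ R^*\ \le\ C\log^2K\,\big(\min\{\Gamma,T\}+1\big).$$

The proof of Theorem 2 compares true and estimated regrets in both directions, as in Agarwal et al. (2014). Let $\rho(\theta,\theta')$ be the least $r\ge0$ such that $\Delta_\theta\le2\Delta_{\theta'}+r$ and $\Delta_{\theta'}\le2\Delta_\theta+r$ on $\mathcal X$.

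**Lemma 4.** *Let $\theta,\theta'\in\mathbb R^d$, and let $x$ be a plan with $V(x)\succ0$.*

*(i) $J_{\theta'}(x,\beta)\le2J_\theta(x,2\beta)+2\rho(\theta,\theta')$.*

*(ii) If $\kappa\ge2$ and $\xi'$ is a centered Gaussian vector with $\kappa^2\,\mathrm{Cov}(\xi')\preceq\beta^2V(x)^{-1}$, then $\mathbb E\rho(\theta,\theta+\xi')\le\frac4\kappa J_\theta(x,\beta)$.*

*Proof.* Write $J_\theta(x,\beta)=\Delta_\theta(x)+G_\theta(\beta)$, where
$$G_\theta(\beta)=\mathbb E\max_{z\in\mathcal X}\{\beta\langle z,A\xi\rangle-\Delta_\theta(z)\}\ge0.$$
With $\rho=\rho(\theta,\theta')$, the inequality $\Delta_{\theta'}\ge(\Delta_\theta-\rho)/2$ gives $G_{\theta'}(\beta)\le(G_\theta(2\beta)+\rho)/2$. Adding $\Delta_{\theta'}(x)\le2\Delta_\theta(x)+\rho$ proves (i).

For (ii), let $D=D_\theta(\kappa\xi')$. By (3), all plans $z,z'$ satisfy
$$|\langle z-z',A\xi'\rangle|\le\big(D+\Delta_\theta(z)+\Delta_\theta(z')\big)/\kappa.$$
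Taking $z'$ optimal for $\theta$ gives $\Delta_\theta(z)\le2\Delta_{\theta+\xi'}(z)+2D/\kappa$. Taking $z'$ optimal for $\theta+\xi'$ gives $\Delta_{\theta+\xi'}(z)\le\frac32\Delta_\theta(z)+D/\kappa$. So $\rho(\theta,\theta+\xi')\le2D/\kappa$. Finally, $\mathbb ED\le2G_\theta(\beta)$ by monotonicity in the covariance. ∎

**Proof of Theorem 2.** Generate all copies of all rewards in advance, and consider the process that runs every stage without regard to the horizon. AP agrees with this process whenever $|\bigcup_jS_j|\le T$.

*The plans are good.* Let $v_j=\mathbb EJ_\theta(x_j,\beta_j)$ and $\rho_j=\mathbb E\rho(\theta,\hat\theta_j)$. Two uses of Lemma 4(i), together with (2), give
$$v_j\le16\beta_j\Gamma+2+6\rho_{j+1}.$$
Given $x_j$ and $S_j$, the error $\hat\theta_j-\theta$ is centered Gaussian with covariance $2^jV(S_j)^{-1}\preceq2\cdot8^jV(x_j)^{-1}$. Lemma 4(ii) with $\kappa=192$ gives $\rho_j\le v_j/48$.

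Thus $6\alpha_j\rho_{j+1}\le\frac12\alpha_{j+1}v_{j+1}$ for $j<N$. Also $6\alpha_N\rho_{N+1}\le12$, since $\rho_{N+1}\le2K$. As $\sum_j\alpha_j\beta_j\le C$, summing over stages yields

$$\sum_j\alpha_jv_j\le C(\Gamma+1). \tag{17}$$

*The samples follow the plans.* The matrix Chernoff bound (Tropp 2012) states the following. If independent positive semidefinite $d\times d$ matrices have norm at most $r$ and their expectations sum to $I$, then their sum dominates $I/2$ except with probability $de^{-1/(8r)}$.

Apply this with $r=1/(32\log K)$ to the matrices
$$\mathbf 1\{i\in S_j\}\,\frac{x_{ji}}{q_{ji}}\,V(x_j)^{-1/2}a_ia_i^\top V(x_j)^{-1/2}\qquad(x_{ji}>0).$$
Those with $q_{ji}=1$ are deterministic and can be split into pieces of norm at most $r$. Since $x_{ji}/q_{ji}\le1/\alpha_j$, the test in line 3 fails with probability at most $K^{-3}$ in each stage.

Let $S$ be the union of the sets drawn in line 2. For fixed $y\in[0,1]^K$, these draws satisfy
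$$\mathbb E\exp\Big(\sum_{j,i}(\mathbf 1\{i\in S_j\}-2q_{ji})y_i\Big)\le1.$$
Also $\sum_ix_{ji}\|a_i\|^2_{V(x_j)^{-1}}=d$. By Markov's inequality, except with probability $K^{-3}$,

$$\sum_{i\in S}y_i\le2\sum_j\alpha_j\langle x_j,y\rangle+B,\qquad B=(64Nd+3)\log K\le Cd\log^2K. \tag{18}$$

Now write $\mu=A\theta$. Apply (18) to $y=\mathbf 1$ and, for each $k\in[K]$, to $y_i=(\mu_k-\mu_i)^+/2$. All the failure events together contribute $O(1)$ to the regret. If $T<3B$, the theorem is trivial. Otherwise, outside these events, $|S|\le2T/3+B\le T$, so AP completes every stage.

*The completion is good.* Work outside the failure events. Let $S^+\supseteq S$ be the best completion to size $T$ under $\theta$, and let $h$ be the largest mean outside $S^+$. Let $\gamma\ge0$ be the slack in (1) at this $h$. Arms in $S^+\setminus S$ have mean at least $h$, so
$$\Delta_\theta(S^+)=\sum_{i\in S}(h-\mu_i)^+-\gamma.$$
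Every plan $x$ satisfies
$$\sum_ix_i(h-\mu_i)^+=Th-\langle x,\mu\rangle+\sum_ix_i(\mu_i-h)^+\le\Delta_\theta(x)+\gamma.$$
Since $2\sum_j\alpha_j\le1$, (18) gives $\Delta_\theta(S^+)\le2\sum_j\alpha_j\Delta_\theta(x_j)+2B$.

The final set of AP is at least as good as $S^+$ under $\hat\theta_1$. Its regret is therefore at most $4\Delta_\theta(S^+)+3\rho(\theta,\hat\theta_1)$. Taking expectations and using (17) and $\rho_1\le v_1/48$ completes the proof. ∎

## A Convex Implementation

Line 1 of AP is not presented as a convex program. In the spirit of the heuristic of Korkut and Li, we can instead try each arm as an anchor and score the other arms by their distance from it. Define
$$H_\theta(x,\beta)=\min_{k\in[K],\,h\in\mathbb R}\Big\{Th+\sum_i\mathbb E\big(\langle a_i,\theta\rangle-h+\beta\|a_i-a_k\|_{V(x)^{-1}}\,g\big)^+\Big\}-\langle x,A\theta\rangle,$$
again with value $\infty$ for singular $V(x)$.

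The function $\mathbb E(m+sg)^+=m\Phi(m/s)+s\varphi(m/s)$ is convex and nondecreasing in $s\ge0$. The function
$$x\mapsto\|b\|_{V(x)^{-1}}=\sup_{u\ne0}|\langle b,u\rangle|\,(u^\top V(x)u)^{-1/2}$$
is also convex. Minimizing $H$ thus amounts to solving $K$ explicit convex programs in $(x,h)$.

**Theorem 3.** *With $H$ in place of $J$, AP has regret at most $C\big((R^*+1)\log^3K+d\log^2K\big)$ on $\Theta$. If $T\le K/2$, its regret is also at most $C(R^*+1)\log^5K$.*

*Proof.* Define $\bar\Gamma$ from $H$ as $\Gamma$ is defined from $J$. The function $H$ has the same homogeneity as $J$. By (1) with threshold $h+\beta\langle a_k,\xi\rangle$, we have $J\le H$, so Lemma 4(ii) holds for $H$.

Next, $\mathbb E(m+sg)^+=\max_{p\in[0,1]}\{pm+s\varphi(\Phi^{-1}(p))\}$, and $\varphi\circ\Phi^{-1}$ is concave. Lagrange duality gives
$$H_\theta(x,\beta)=\Delta_\theta(x)+\min_k\max_{p\in\mathcal X}\Big\{\beta\sum_i\varphi(\Phi^{-1}(p_i))\|a_i-a_k\|_{V(x)^{-1}}-\Delta_\theta(p)\Big\}.$$
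The proof of Lemma 4(i) applies with the last term in place of $G_\theta(\beta)$. The proof of Theorem 2 then bounds the regret by $C(\bar\Gamma+d\log^2K)$.

Finally, return to the proof of Theorem 1, and let $a_k$ be the arm nearest to $c$ in $\|\cdot\|_\Sigma$. By (15),
$$\tfrac\delta4\|a_i-a_k\|_{V(x')^{-1}}\le\tfrac12\|a_i-a_k\|_\Sigma\le\|a_i-c\|_\Sigma.$$
Hence $H_{\theta_0}(x',\delta/4)\le\Psi+R+\delta d/6$, and Theorem 1 holds for $\bar\Gamma$. Together with (16) and the trivial regret bound $2T$, this proves both claims. ∎

## Examples

**1. Unlimited Copies:** Suppose that every arm has $T$ copies and that $2\le d\le T$. For any plan $x$, the projection argument in Lemma 3 gives two arms at distance at least $\sqrt{(d-1)/T}$ in $\|\cdot\|_{V(x)^{-1}}$. Taking $\theta=0$ yields $\Gamma\ge\sqrt{(d-1)T/(2\pi)}$. Phased elimination has regret $O(\sqrt{dT\log K})$ (Lattimore and Szepesvári 2020, Chapter 22). All such arm sets are therefore equally hard, up to logarithms.

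This case also shows that some logarithmic gap between $\Gamma$ and $R^*$ is unavoidable. Take $T=d^2$ copies of each standard basis vector. Then $R^*=O(\sqrt{dT})$ (ibid., Chapter 9). Every plan gives mass at most $2T/d$ to at least half of the basis vectors, so $\Gamma=\Omega(\sqrt{dT\log K})$.

**2. Similarity Scores:** Suppose that the arms form $T$ pairs $\pm a$ of nonzero vectors. Let $P=A(A^\top A)^{-1}A^\top$ be the matrix of inner products after whitening, and define
$$\mathrm{sim}(i)=\sum_{k=1}^K(P_{ik}/P_{ii})^2.$$
This is a soft count of the arms similar to $a_i$. Each copy of $\pm a_i$ contributes one, and each arm orthogonal to it after whitening contributes zero.

**Proposition 2.** *For such an arm set,*
$$\frac1{\sqrt{2\pi}}\sum_i\mathrm{sim}(i)^{-1/2}\le\Gamma\le\frac1{\sqrt\pi}\sum_i\mathrm{sim}(i)^{-1/2}.$$

*Proof.* Since $P^2=P$, we have $\mathrm{sim}(i)^{-1}=P_{ii}=\|a_i\|^2_{(A^\top A)^{-1}}$. Here $f(A\theta)=\frac12\|A\theta\|_1$. The plan that takes the better arm of each pair has zero regret and $V(x)=\frac12A^\top A$. Its apparent regret is at most $\frac12\mathbb E\|A\xi\|_1$, which gives the upper bound. For the lower bound, take $\theta=0$ and use $V(x)\preceq A^\top A$. ∎

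By Corollary 1, each item thus contributes the inverse square root of its similarity score to the minimax regret, up to logarithms. If all scores are equal, the total is $\sqrt{dK}$. If one direction holds all but $d-1$ pairs, and those pairs lie along the other coordinate axes, the total is $\Theta(\sqrt K+d)$.

**3. A Failure of Optimism:** Let $\epsilon=T^{-1/2}$ and $s=\lceil T^{1/3}\rceil$. Take two families of $T$ arms, equal to $(\epsilon,1)$ and $(-\epsilon,1)$, and add $s$ *probes* equal to $(1,\frac12)$.

LinUCB selects the remaining arm with the largest upper confidence bound. UCBG first chooses optimistically a set of arms for all remaining periods, and then selects the arm with the largest bound in that set. Both use the confidence ellipsoids of Abbasi-Yadkori, Pál, and Szepesvári (2011). For fixed regularization and norm bounds, these have radius $r=\Theta(\sqrt{\log T})$, and they contain $\theta$ at all times with probability at least $1-1/T$.

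**Proposition 3.** *On this arm set, $\Gamma=\Theta(T^{1/3})$, and AP has regret $O(T^{1/3})$ for every $\theta\in\Theta$. Each of LinUCB and UCBG has regret $\Omega(\sqrt{T/\log T})$ for some $\theta\in\Theta$ with $\|\theta\|_2\le1$ and non-negative mean rewards.*

*Proof.* Take $T$ large. Given $\theta$, let $x$ consist of all the probes and $T-s$ arms of the better family. Then $\Delta_\theta(x)\le2s$ and $V(x)\succeq(s/C)I$. For every $\xi$ we have $\Delta_\xi(x)\le2T\epsilon|\xi_1|+2s\|A\xi\|_\infty$. Since $\Delta_{\theta+\xi}\le\Delta_\theta+\Delta_\xi$,
$$J_\theta(x,1)\le C\big(s+\sqrt{T/s}\big)=O(T^{1/3}).$$
Theorem 2 now gives the bound for AP.

Conversely, let $\theta^0=(0,\frac12)$. Every plan has $V(x)_{11}\le s+1$, so $\mathrm{Var}(\xi_1)\ge1/(s+1)$. Hence $J_{\theta^0}(x,1)\ge T\epsilon\,\mathbb E|\xi_1|=\Omega(T^{1/3})$.

Now run either optimistic policy at $\theta^0$, and suppose that all the ellipsoids contain $\theta^0$. At least $T$ arms of mean $1/2$ always remain, so the selected arm has upper confidence bound at least $1/2$. For UCBG, this holds because the chosen set has average optimistic value at least $1/2$.

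After $n\ge1$ probes have been used, a probe's bound is at most $1/4+2r/\sqrt n$. So at most $64r^2+1$ probes are selected. Allowing for failure of the ellipsoids, we get $V(z(\theta^0))_{11}\le64r^2+3$.

Take $u=(u_1,0)$ with $u_1=\frac12(64r^2+3)^{-1/2}$. Both $\theta^0\pm u$ satisfy the stated conditions, and $D_{\theta^0}(u)=2T\epsilon u_1=\Omega(\sqrt{T/\log T})$. Lemma 1 completes the proof. ∎

This separation depends on disposability. With $T$ probes instead of $s$, Example 1 would apply, and every policy would have worst-case regret $\tilde\Omega(\sqrt T)$.

## Conclusion

We characterized the minimax regret of each disposable arm set as the cost, to a planner who already knows the parameter, of appearing optimal to a least-squares auditor. A policy based on convex programs attains this rate, and optimism does not.

Three limitations remain. The factor lost in Theorem 1 is $\log^3K$, while our example forces only $\sqrt{\log K}$. For $T>K/2$, the characterization has an additive error of $O(d\log^2K)$. Finally, our reuse of rewards requires Gaussian noise of known variance.
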